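# Phantom Evasion in Input-Sharing Safety Filters: A Sharp Speed Threshold for Ring Constraints and a Penalized Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter should leave a safe command alone. When each unicycle in a team runs a barrier filter against the inputs communicated by its neighbours, every filter has this property, but the team need not. The robots can evade one another's evasions although their nominal inputs are jointly and strictly safe. We call such an outcome a *phantom*. When only the collision constraints of an $N$-robot ring bind, and no three consecutive robots are collinear, phantoms exist exactly when an explicit loop gain exceeds one. For the unweighted cost, they are absent from all such configurations exactly when the speed envelope lies between $\tan(\frac\pi4-\frac\pi{2N})$ and $\tan(\frac\pi4+\frac\pi{2N})$. Once the turn-rate can saturate, no choice of cost excludes them. For every $N\ge4$, a suitably chosen nominal input and initial state produce a phantom that lasts forever. Finally, we penalize the shared constraints instead of imposing them. With a strictly safe start, a bounded Lipschitz nominal input and a uniformly strictly feasible centralized problem, the suitably tuned sampled filter is safe, returns exactly to a nominal input that is safe with a margin, and approaches the centralized filter in mean square as the sampling period vanishes.

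## I. Introduction

### A. Motivation and Background

A collision constraint involves the inputs of two robots, so neither can evaluate it alone. In their circumnavigation controller, Singh, Singh, Tiwari, Briñón-Arranz and Fujisawa [1] resolve this by communication. Each robot takes its neighbours' latest inputs as given and solves a quadratic program (QP) for the admissible acceleration and turn-rate nearest to its own nominal command.

Each of these QPs is minimally invasive, and the convergence theorem of [1] applies once their constraints have become inactive for good. One would expect this to happen when the nominal commands become jointly safe. However, robot $i$ tests its command against what its neighbours *do*, which may differ from what they want to do. Robot 2 may yield to robot 1, robot 3 to robot 2, and robot 1 to robot 3. This paper asks when a team of minimally invasive filters is itself minimally invasive.

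### B. Related Work

Most distributed barrier filters divide each shared constraint among the robots, by a fixed rule [3] or by negotiation [4]. The strongest closed-loop result of this kind known to us is that of Li, De Carli and Dimarogonas [5]. Their continuous-time negotiation preserves safety under uniform strict feasibility of the centralized QP. It needs auxiliary variables and a feasible initial allocation, and its optimality along a moving state is left open.

Among filters that use the neighbours' inputs directly, [6] tightens the constraint by an assumed bound on the input mismatch. The predictor–corrector scheme of [7] has, for two agents, a constraint error of the order of the sampling period. Deadlock under barrier filters is studied in [8], where the nominal commands themselves conflict. In a phantom they do not.

The coupled QPs form a game with shared constraints. Such games are known to have many equilibria [9], and sequential best responses for the potential case are studied in [10]. We know of no earlier criterion for a collision-avoidance game to have a second equilibrium when all players can have their first choice.

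Our threshold resembles the secant criterion for cyclic systems [11] and uses the maximal turning angle of a positive matrix [12]. Penalizing shared constraints is classical [13], and our two-step energy follows an idea from synchronous threshold networks [14].

### C. Main Contributions

- **An exact criterion.** For ring constraints in non-collinear configurations, a loop gain decides whether phantoms exist (Theorem 1). Maximizing it over all shapes and headings gives a necessary and sufficient condition on the speeds (Theorem 2). The speed envelope simulated in [1] violates this condition under every constant weighting of the two inputs.

- **Persistence.** With saturation and suitable design parameters, phantoms exist for every cost (Proposition 2). Faster sampling does not remove strict phantoms, and a constructed one lasts forever (Theorem 3).

- **A remedy without further communication.** Under Assumption 1, whose main requirement is the strict feasibility also used in [5], a penalized filter is safe and asymptotically optimal along the closed loop (Theorem 4). It uses one exchange of inputs per sample and no auxiliary variables.

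## II. Preliminaries

### A. Notation

We write $[s]_+=\max(s,0)$, and $e^\perp$ is the vector $e$ rotated by $+\pi/2$. Norms are Euclidean. Ring indices are taken modulo $N\ge3$, and a superscript $k$ denotes a sample.

### B. Two Standard Facts

For a barrier $\rho$ of relative degree two and gains $\gamma_0,\gamma_1>0$, the higher-order barrier condition [2] is
$$\dot\psi+\gamma_1\psi\ge0,\qquad \psi\triangleq\dot\rho+\gamma_0\rho .\tag{1}$$
If $\rho(0)\ge0$ and $\psi$ stays nonnegative, then $\rho$ stays nonnegative.

We also use Fenchel's theorem for polygons [15]: the unsigned turning angles of a closed polygon sum to at least $2\pi$.

## III. System Model and Problem Formulation

### A. Unicycles and Constraints

As in [1], robot $i$ obeys
$$\dot p_i=u_ih_i,\qquad \dot h_i=\omega_ih_i^\perp,\qquad \dot u_i=a_i,$$
where $h_i$ is its unit heading. Its input $v_i=(a_i,\omega_i)$ lies in the box $\mathcal U=[a_{\min},a_{\max}]\times[-\omega_{\max},\omega_{\max}]$, whose interior contains zero. Thus $\ddot p_i=J_iv_i$ with $J_i=[\,h_i,\ u_ih_i^\perp]$. The team state is $x$, the target is at the origin, $r_i=\|p_i\|$ and $z_{ij}=p_i-p_j$.

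The *local constraints* of robot $i$ are (1) for $\rho=r_i^2-r_{\min}^2$ and $\rho=r_{\max}^2-r_i^2$, together with $\dot\psi+\gamma_1\psi\ge0$ for $\psi=u_i-u_{\min}$ and $\psi=u_{\max}-u_i$. Here $u_{\min}>0$.

The *pair constraint* is (1) for $\rho_{ij}=\|z_{ij}\|^2-d_{\rm safe}^2$. It reads
$$C_{ij}(x;v_i,v_j)\triangleq c_{ij}+g_{ij}^\top v_i+g_{ji}^\top v_j\ge0,\qquad g_{ij}=2J_i^\top z_{ij},\tag{2}$$
with $c_{ij}=2\|\dot z_{ij}\|^2+(\gamma_0+\gamma_1)\dot\rho_{ij}+\gamma_0\gamma_1\rho_{ij}$. Gains may differ between barriers, but both robots of a pair use the same ones. Hence $C_{ij}(x;v_i,v_j)=C_{ji}(x;v_j,v_i)$.

All constraints are evaluated exactly, as they are in [1] after its finite-time differentiator has converged. A joint input in $\mathcal U^N$ has *margin* $m$ if every local and pair constraint has value at least $m$. It is *strictly safe* if it has a positive margin.

### B. The Input-Sharing Filter

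Given communicated inputs $v'$, robot $i$ computes
$$F_i(x,v')=\arg\min_{v_i\in\mathcal U}\|v_i-v_i^{\rm nom}\|^2\quad\text{s.t. its local constraints and } C_{ij}(x;v_i,v_j')\ge0\ \ (j\neq i).\tag{3}$$
In continuous time the applied input solves $v=F(x,v)$. With sampling period $T$, the input $v^k=F(x^k,v^{k-1})$ is held on $[kT,(k+1)T)$. We write $w=v-v^{\rm nom}$.

### C. Problem Statement

**Definition 1 (Phantom).** A *phantom* is a solution $v\ne v^{\rm nom}$ of $v=F(x,v)$ for which $v^{\rm nom}$ is strictly safe. It is *strict* if, in every robot's QP, the constraints with $i-1$ and $i+1$ have positive multipliers and no other constraint is active.

**Problem 1.** Determine when phantoms exist and whether they survive sampling. Remove them without losing safety and without exchanging more information.

## IV. Analysis of Phantoms

### A. Phantoms Need a Cycle

**Proposition 1 (Cycle of Pushes).** Every phantom has a cycle of at least three robots along which all pair constraints are active and all $w_i\neq0$.

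*Proof.* Omit $x$, and say that $j$ *pushes* $i$ if $C_{ij}(v_i,v_j)=0>C_{ij}(v_i^{\rm nom},v_j)$. If $w_i\ne0$, some robot pushes $i$. Otherwise a small step from $v_i$ toward $v_i^{\rm nom}$ would be feasible and cheaper.

If $j$ pushes $i$, then
$$g_{ji}^\top w_j=C_{ij}(v_i^{\rm nom},v_j)-C_{ij}(v_i^{\rm nom},v_j^{\rm nom})<0 .$$
So $w_j\neq0$. Also $C_{ij}(v_i,v_j^{\rm nom})=-g_{ji}^\top w_j>0$, so $i$ does not push $j$. Following pushers until one repeats gives the cycle. ∎

A two-robot analysis therefore cannot detect phantoms. The smallest structure that can carry one is the *ring filter*: (3) with only the constraints $C_{i,i\pm1}\ge0$, and no box or local constraints. For this filter, strict safety refers to those constraints only.

By convexity, a phantom of (3) at which only ring constraints are active is a phantom of the ring filter. Conversely, a phantom of the ring filter is one of (3) if it and $v^{\rm nom}$ satisfy the omitted constraints strictly.

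### B. The Loop Gain

Call a state *nondegenerate* if all speeds are positive and no three consecutive robots are collinear. Then $g_{i,i-1}$ and $g_{i,i+1}$ are independent, so the ring filter is always feasible. Put
$$e_i=\frac{p_{i+1}-p_i}{\|p_{i+1}-p_i\|},\qquad M_i=J_iJ_i^\top=h_ih_i^\top+u_i^2\,h_i^\perp h_i^{\perp\top},$$
$$\kappa_i^+=\frac{[e_i^\top M_ie_{i-1}]_+}{e_{i-1}^\top M_ie_{i-1}},\qquad \kappa_i^-=\frac{[e_i^\top M_ie_{i-1}]_+}{e_i^\top M_ie_i},\qquad \Gamma^\pm=\prod_{i}\kappa_i^\pm .$$
The *loop gain* is $\Gamma=\max(\Gamma^+,\Gamma^-)$. It does not depend on the barrier gains or on the nominal input.

**Theorem 1 (Loop-Gain Criterion).** Consider the ring filter at a fixed nondegenerate state with a strictly safe nominal input.

(i) If $\Gamma\le1$, there is no phantom, and the iteration $v^k=F(x,v^{k-1})$ reaches $v^{\rm nom}$ in finitely many steps from every start.

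(ii) If $\Gamma>1$, there is a strict phantom.

*Proof.* Let $A_i=J_iw_i$, so that robot $i$ has cost $A_i^\top M_i^{-1}A_i$. By (2),
$$C_{i,i+1}=2\|z_{i,i+1}\|\,\bigl(s_i-e_i^\top A_i+e_i^\top A_{i+1}\bigr),\tag{4}$$
where $s_i>0$ is the normalized slack of the nominal input. Robot $i$ thus has a rear constraint bounding $e_{i-1}^\top A_i$ from below and a front constraint bounding $e_i^\top A_i$ from above.

(i) Let $\alpha_i^k=[e_{i-1}^\top A_{i-1}^k-s_{i-1}]_+$. Under the rear constraint alone, robot $i$ would next choose
$$\alpha_i^k\,\frac{M_ie_{i-1}}{e_{i-1}^\top M_ie_{i-1}},$$
whose $e_i$-component is at most $\kappa_i^+\alpha_i^k$. If this point satisfies the front constraint, it is $A_i^{k+1}$. If it does not, $A_i^{k+1}$ has a smaller $e_i$-component. In both cases
$$\alpha_{i+1}^{k+1}\le[\kappa_i^+\alpha_i^k-s_i]_+,\qquad\text{and hence}\qquad \alpha_i^{k+N}\le[\Gamma^+\alpha_i^k-s_{i-1}]_+ .$$
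Since $\Gamma^+\le1$, all $\alpha_i^k$ vanish after finitely many steps. From then on $A_i=0$ satisfies every rear constraint. Reversing the ring and using $\Gamma^-\le1$ gives the same for the front constraints, after which $A^k=0$. In particular $v^{\rm nom}$ is the only fixed point.

(ii) By symmetry assume $\Gamma^+>1$, so that every $\kappa_i^+>0$. Composed once around the ring, the recursion
$$\alpha_{i+1}=\kappa_i^+\alpha_i-2s_i$$
is an affine map with slope $\Gamma^+>1$ and negative intercept. It therefore has a positive fixed point. Running the recursion backward shows that all $\alpha_i$ of this periodic solution are positive. Define $A_i$ by
$$e_{i-1}^\top A_i=\alpha_i,\qquad e_i^\top A_i=\alpha_{i+1}+s_i .$$
Every constraint (4) is then active.

Write $A_i=M_i(\lambda e_{i-1}-\lambda'e_i)$, and let $(m_{ab})$ be the Gram matrix of $(e_{i-1},e_i)$ with respect to $M_i$. It is positive definite, and $m_{12}>0$. We have
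$$s_i=\kappa_i^+\alpha_i-e_i^\top A_i=\lambda'\Bigl(m_{22}-\frac{m_{12}^2}{m_{11}}\Bigr),\qquad \lambda m_{11}=\alpha_i+\lambda'm_{12}.$$
Thus $\lambda'>0$ and $\lambda>0$. The optimality conditions of robot $i$ hold with positive multipliers. ∎

### C. The Speed Threshold

A slow unicycle evades mainly by accelerating, and a fast one mainly by turning. Either way, its response is deflected from the direction of the push. The largest deflection is
$$\delta_i\triangleq\Bigl|\frac\pi2-2\arctan u_i\Bigr|,\qquad \tan\delta_i=\frac{|1-u_i^2|}{2u_i}.$$
Let $\bar\delta$ be the mean of the $\delta_i$.

**Theorem 2 (Sharp Speed Condition).** Fix positive speeds $u_1,\dots,u_N$. Then $\Gamma\le1$ at every nondegenerate state with these speeds if and only if
$$\Bigl(\prod_i\cos\delta_i\Bigr)^{1/N}\ \ge\ \cos\theta,\qquad \theta\triangleq\Bigl[\frac{2\pi}N-\bar\delta\Bigr]_+ .\tag{5}$$
Consequently, the ring filter has no phantom at any nondegenerate state with speeds in $[u_{\min},u_{\max}]$ if and only if
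$$\tan\Bigl(\frac\pi4-\frac\pi{2N}\Bigr)\le u_{\min}\le u_{\max}\le\tan\Bigl(\frac\pi4+\frac\pi{2N}\Bigr).\tag{6}$$

*Proof.* For a unit vector $e$ at angle $\beta$ from $h_i$,
$$\frac{e^{\perp\top}M_ie}{e^\top M_ie}=\frac{(u_i^2-1)\sin\beta\cos\beta}{\cos^2\beta+u_i^2\sin^2\beta}.$$
By the arithmetic–geometric mean inequality, this ratio ranges over exactly $[-\tan\delta_i,\tan\delta_i]$. Let $\tau_i\in(0,\pi)$ be the angle between $e_{i-1}$ and $e_i$. Since $e_i=e_{i-1}\cos\tau_i\pm e_{i-1}^\perp\sin\tau_i$,
$$\kappa_i^+\le[\cos\tau_i+\sin\tau_i\tan\delta_i]_+=\frac{[\cos(\tau_i-\delta_i)]_+}{\cos\delta_i},\tag{7}$$
with equality for a suitable heading $h_i$. The same bound holds for $\kappa_i^-$.

*Sufficiency.* If $\Gamma>0$, then (7) places every $\tau_i-\delta_i$ in $(-\pi/2,\pi/2)$, where $\log\cos$ is concave. By Fenchel's theorem, the mean $\bar\tau$ of the $\tau_i$ is at least $2\pi/N$. Jensen's inequality gives
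$$\Bigl(\Gamma\prod_i\cos\delta_i\Bigr)^{1/N}\le\cos(\bar\tau-\bar\delta)\le\cos\theta .$$
So (5) implies $\Gamma\le1$.

*Necessity.* Suppose (5) fails, which forces $\theta<\pi/2$. Any angles $\tau_i\in(0,\pi)$ with sum $2\pi$ are the turning angles of a convex polygon circumscribed about a circle. Give such a polygon the headings that attain equality in (7).

If $\theta>0$, take $\tau_i=\delta_i+\theta$. Then $\Gamma^+=\cos^N\theta/\prod_i\cos\delta_i>1$.

If $\theta=0$, take $\tau_i=2\pi\delta_i/\sum_j\delta_j\in[0,\delta_i]$. Each right side of (7) is at least one, and exceeds one when $\delta_i>0$. A small perturbation makes all $\tau_i$ positive while keeping their sum and the inequality $\Gamma^+>1$.

*The envelope.* When all $\delta_i$ equal $\delta$, condition (5) reads $\delta\le\pi/N$. The bound (7) is nondecreasing in $\delta_i$, so equal and maximal deflections are the worst case. Finally, $\delta\le\pi/N$ means $|\arctan u-\pi/4|\le\pi/(2N)$. Strictly safe inputs for the ring filter exist at every nondegenerate state, so Theorem 1 gives (6). ∎

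Enlarging the polygon leaves $\Gamma$ unchanged, so the states used for necessity can be taken with all $\rho_{ij}$ and $\psi_{ij}$ positive.

**Remark 1 (Reweighting the Inputs).** The cost $(a_i-a_i^{\rm nom})^2+\nu^2(\omega_i-\omega_i^{\rm nom})^2$ replaces $u_i$ by $u_i/\nu$ in $M_i$. Some constant $\nu$ therefore makes the ring filter phantom-free at all nondegenerate states if and only if
$$\frac{u_{\max}}{u_{\min}}\le\frac{1+\sin(\pi/N)}{1-\sin(\pi/N)} .$$
The right side is about $13.9$ for $N=3$ and $5.8$ for $N=4$, and it tends to one. The simulations of [1] allow a ratio of $30$. The speed-dependent weight $\nu=u_i$ gives $\delta_i=0$ and always satisfies (5).

### D. Saturation

The last repair fails when the input box can bind.

**Proposition 2 (No Cost Suffices).** For every $N\ge3$ and every common speed $u>0$, there are limits, gains, a safe state and a nominal input for which (3) has a phantom with every robot's feasible set a single point. This input is a phantom for every choice of cost.

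*Proof.* Place the robots counterclockwise on a regular polygon centred at the target, with side longer than $d_{\rm safe}$. Let $\phi=\pi/N$, let $n$ be the outward unit normal at robot $i$, and let $t=n^\perp$. For some $0<\chi<\pi/2-\phi$, set $h_i=t\cos\chi-n\sin\chi$. Then
$$e_{i-1}=t\cos\phi+n\sin\phi,\qquad e_i=t\cos\phi-n\sin\phi,\qquad h_i^\perp=-n\cos\chi-t\sin\chi .\tag{8}$$

Choose common ring gains with $\psi_{i,i+1}>0$, and give all robots the input $(a,-\omega_{\max})$. By (4), $C_{i,i+1}$ is affine in $a$, with slope a positive multiple of $\cos(\phi+\chi)-\cos(\phi-\chi)<0$. Choose $a$ so that it vanishes, and let $v_i^{\rm nom}=(a-1,-\omega_{\max})$. Take the acceleration, speed and annulus limits wide, and the gains of all other barriers large. Then both inputs are admissible and $v^{\rm nom}$ is strictly safe.

A feasible unilateral change $A=A_nn+A_tt$ of $\ddot p_i$ must satisfy $e_{i-1}^\top A\ge0$, $e_i^\top A\le0$ and $h_i^{\perp\top}A\ge0$. The first two give $|A_t|\le A_n\tan\phi$. The third gives $A_n\le|A_t|\tan\chi$. Since $\tan\phi\tan\chi<1$, we get $A=0$. ∎

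### E. Persistence in Closed Loop

**Theorem 3 (Phantoms Survive Sampling).** Consider the sampled filter (3) with all its constraints.

(i) Let $v^*$ be a strict phantom at a nondegenerate initial state, let $v^{-1}=v^*$, and let $v^{\rm nom}$ be continuous in $(t,x)$. There is $t_*>0$, independent of $T$, such that for $kT\le t_*$ the nominal input remains strictly safe and $\|w^k\|\ge\frac12\|w^0\|>0$.

(ii) For every $N\ge4$, there are speed and annulus limits, an initial state and a Lipschitz signal $v^{\rm nom}(t)$ with the following property. For all barrier gains and all $T>0$, the filter started from $v^{-1}=v^{\rm nom}(0)$ keeps ring neighbours at distance exactly $d_{\rm safe}$ forever. Yet $v^{\rm nom}(t)$ is strictly safe for all $t>0$, with a margin that is eventually constant.

*Proof.* (i) Let $\hat F_i(x,v')$ be the unique solution $v_i$ of the two equations $C_{i,i\pm1}(x;v_i,v'_{i\pm1})=0$. This map is smooth. Near $(t,x,v')=(0,x^0,v^*)$ the multipliers stay positive and the other constraints stay inactive, so $F=\hat F$ there.

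The symmetry of (2) makes $\hat F(x,\cdot)$ an involution. While the trajectory remains in this neighbourhood, it follows that for $k\ge1$
$$v^k-v^{k-2}=\hat F(x^k,v^{k-1})-\hat F(x^{k-1},v^{k-1})=O(T).$$
Since $v^0=v^{-1}=v^*$, both $\|v^k-v^*\|$ and $\|x^k-x^0\|$ are $O(kT)$. Induction on $k$ proves the claim for small $t_*$.

(ii) Take a strictly convex counterclockwise polygon with all sides $d_{\rm safe}$, all diagonals longer, and $\tau_2,\tau_N<\pi/2$. The regular polygon serves for $N\ge5$. For $N=4$, use a rhombus with interior angle $100^\circ$ at $p_2$ and $p_4$.

Let the polygon rotate rigidly about the target at rate $\Omega>0$. This means $u_i=\Omega r_i$, $h_i=p_i^\perp/r_i$ and $v_i^\circ=(0,\Omega)$. We position it so that $\Gamma^+>1$.

First put $p_1$ at the origin and consider the other robots. For $3\le i\le N-1$, convexity gives $e_{i-1}^\top h_i>0$ and $e_i^\top h_i>0$. Hence $\kappa_i^+>0$ for small $\Omega$. Fix such an $\Omega<\omega_{\max}$. The edges $e_1$ and $e_N$ are radial, so
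$$e_2^\top M_2e_1=u_2^2\cos\tau_2>0,\qquad e_N^\top M_Ne_{N-1}=u_N^2\cos\tau_N>0 .$$
Thus $\prod_{i\ge2}\kappa_i^+>0$.

Now translate the polygon so that $r_1$ is small and positive. The direction of the translation determines $h_1$, and we choose it to give equality in (7) for $i=1$. As $r_1\to0$, we have $\tan\delta_1\to\infty$ and so $\kappa_1^+\to\infty$. The other factors tend to their positive limits. Fix $r_1$ with $\Gamma^+>1$, and choose limits that contain all $r_i$ and $u_i$ strictly.

Under $v^\circ$ every barrier is constant. The ring constraints therefore have value zero, and all others have positive values. Let $w$ be the deviation constructed in Theorem 1(ii) for $s_i=1$, and set
$$v^{\rm nom}(t)=v^\circ-\vartheta(t)\,w,\qquad \vartheta(t)=\min(t,\bar\vartheta).$$
This input has normalized ring slacks $\vartheta(t)$. Once the gains are given, a small $\bar\vartheta>0$ keeps it in the box and keeps all its other constraints positive. This cap is the only part of the construction that depends on the gains, so the signal in (ii) is to be chosen after them.

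By homogeneity of the optimality conditions, $F(x,v^\circ)=v^\circ$ for every $t\ge0$. The QP data are invariant under rotation about the target, and holding $v^\circ$ produces the rigid rotation exactly. Hence $v^k=v^\circ$ for all $k$. ∎

**Remark 2 (Scope).** In (ii) the team starts on the boundary of the safe set, and the nominal signal is constructed for the purpose and scaled to the given gains. We do not claim a perpetual phantom for the backstepping law of [1]. Nor do we contradict its convergence theorem, which assumes that the constraints eventually become inactive. Part (ii) shows that strict safety of the nominal input does not imply that assumption.

## V. Control Design and Safety Analysis

### A. The Penalized Filter

In a phantom, each robot waits for a neighbour to release it. We remove this obstruction by letting a robot encroach slightly, at a price, on a tightened constraint.

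Fix a tightening $\Delta\ge0$ and a weight $\mu\in[1,\infty]$. Let $\mathcal L_i^k$ be the set of inputs in $\mathcal U$ whose local constraints at $x^k$ have value at least $\Delta$, and let $\mathcal L^k=\prod_i\mathcal L_i^k$. From an arbitrary $v^{-1}\in\mathcal U^N$, robot $i$ applies
$$v_i^k=\arg\min_{v_i\in\mathcal L_i^k}\ \frac1\mu\|v_i-v_i^{{\rm nom},k}\|^2+\sum_{j\ne i}\bigl[\Delta-C_{ij}(x^k;v_i,v_j^{k-1})\bigr]_+^2 .\tag{9}$$

For $\mu=\infty$, the robot takes the minimizer of the sum that is nearest to its nominal input. This is the filter (3), tightened by $\Delta$, with a least-squares fallback when it is infeasible. Two robots so far apart that $C_{ij}\ge\Delta$ on all of $\mathcal U^2$ contribute nothing to (9) and need not communicate.

**Assumption 1 (Team Feasibility and Regularity).** There are $\sigma,L>0$ such that, along the closed loop:

(a) at each $x^k$, some joint input $\bar v^k$ has margin $\sigma$;

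(b) $\|v^{{\rm nom},k}\|\le L$ and $\|v^{{\rm nom},k}-v^{{\rm nom},k-1}\|\le LT$;

(c) at $t=0$, every $\rho\ge0$ and every $\gamma_1\psi\ge\sigma$.

No robot needs to know $\bar v^k$, and the individual QPs (3) need not be feasible.

Below, $T\le1$ and $\Delta\le\sigma/2$. The letters $K$ and $c$ denote positive constants that may change between lines. They depend only on $N$, the limits, $d_{\rm safe}$, the gains, $\sigma$ and $L$. We work on a fixed compact set containing every state reachable within unit time from the annulus and speed envelope. The safety proof shows that the state never leaves it. On this set the constraint data are bounded and change by at most $KT$ over one sample.

### B. Two Estimates

Define the residuals and an energy by
$$q_{ij}^k=[\Delta-C_{ij}(x^k;v_i^k,v_j^{k-1})]_+,\qquad R_k^2=\sum_{i\ne j}(q_{ij}^k)^2,$$
$$D_k^2=\sum_{i\ne j}(q_{ij}^k-q_{ji}^{k-1})^2,\qquad V_k=R_k^2+\frac{\|w^k\|^2+\|w^{k-1}\|^2}{\mu}.$$
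Note the exchange of indices in $D_k$. Optimality in (9) gives
$$\sum_{i\ne j}q_{ij}^k\,g_{ij}^{k\top}(y_i-v_i^k)\le\frac1\mu\,w^{k\top}(y-v^k)\qquad\text{for all }y\in\mathcal L^k.\tag{10}$$

We also use the following *mixing* step. Suppose an input in $\mathcal U^N$ gives certain constraints at $x^k$ values at least $m-\xi$, where $0\le m\le\sigma/2$ and $\xi\ge0$. Its convex combination with $\bar v^k$, with weight $\xi/(\sigma-m+\xi)$ on $\bar v^k$, gives them values at least $m$ and lies within $K\xi$ of it.

**Lemma 1 (Descent and Comparison).** Let Assumption 1 hold and let $k\ge2$. Then
$$D_k^2\le V_{k-1}-V_k+KT(R_k+1/\mu).\tag{11}$$
Moreover, if $y$ has margin $\Delta+m$ at $x^k$ with $m\ge0$, and $y'\in\mathcal L^{k-1}$ satisfies $\|y'-y\|\le KT$, then
$$(m-KT)R_k\le\frac{w^{k\top}(y-v^k)+w^{k-1\,\top}(y'-v^{k-1})}{\mu}+KD_k\|y'-v^{k-1}\|.\tag{12}$$

*Proof.* Since $v^{k-2}\in\mathcal L^{k-2}$, mixing gives $y\in\mathcal L^k$ within $KT$ of $v^{k-2}$. When $q_{ij}^k>0$, the symmetry of (2) yields
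$$q_{ji}^{k-1}\ge\Delta-C_{ij}(x^{k-1};v_i^{k-2},v_j^{k-1})\ge q_{ij}^k-g_{ij}^{k\top}(y_i-v_i^k)-KT .$$
Multiply by $2q_{ij}^k$, sum, and apply (10). Since $\|y-v^k-(w^{k-2}-w^k)\|\le KT$, we obtain
$$D_k^2+R_k^2-R_{k-1}^2=2\sum_{i\neq j} q_{ij}^k(q_{ij}^k-q_{ji}^{k-1})\le\frac2\mu\,w^{k\top}(w^{k-2}-w^k)+KT(R_k+1/\mu).$$
The inequality $2w^{k\top}(w^{k-2}-w^k)\le\|w^{k-2}\|^2-\|w^k\|^2$ now gives (11).

For (12), note that $q_{ij}^k>0$ implies
$$m\le C_{ij}(x^k;y_i,y_j)-C_{ij}(x^k;v_i^k,v_j^{k-1})\le g_{ij}^{k\top}(y_i-v_i^k)+g_{ji}^{k-1\,\top}(y_j'-v_j^{k-1})+KT .$$
Multiply by $q_{ij}^k$ and sum, using $R_k\le\sum q_{ij}^k\le KR_k$. In the second sum, replace $q_{ij}^k$ by $q_{ji}^{k-1}$ at a cost of at most $KD_k\|y'-v^{k-1}\|$. Then apply (10) at samples $k$ and $k-1$. ∎

### C. Main Result

Let $v^{{\rm c},k}$ be the output of the centralized filter, that is, the joint input with margin zero at $x^k$ that is nearest to $v^{{\rm nom},k}$. A *window* is a set of at most $\lceil1/T\rceil$ consecutive samples.

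**Theorem 4 (Safety, Release and Optimality).** There are constants $K_0,K_1,\epsilon_0,c_0>0$, with the dependence stated above, such that the following holds. Let $\epsilon\triangleq T+1/\mu\le\epsilon_0$, let $\Delta=K_0\epsilon$, and let Assumption 1 hold for the closed loop under (9).

(i) The annulus, speed and separation requirements hold for all $t\ge0$, including between samples. This includes the case $\mu=\infty$.

(ii) If $\mu T\le c_0$ and the nominal input has margin $\sigma$ at samples $k_1,\dots,k_2$, then $v^k=v^{{\rm nom},k}$ for $k_1+K_1\mu\le k\le k_2$.

(iii) If $\mu T\le c_0$, then every window $W$ satisfies
$$T\sum_{k\in W}\|v^k-v^{{\rm c},k}\|^2\le K_1\Bigl(\frac1\mu+\mu T\Bigr).$$

In particular, $\mu=T^{-1/2}$ makes the tightening, the release time and the mean-square error all $O(\sqrt T)$.

*Proof.* **Step 1: the residuals are small on average.** For small $T$, (12) applies with $y=y'=\bar v^k$ and $m=\sigma/2$. It gives $R_k\le K(D_k+1/\mu)$. Combining this with (11) and Young's inequality,
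$$cR_k^2\le V_{k-1}-V_k+K\epsilon^2 .\tag{13}$$

Put $\eta=T^2+1/\mu$. As $w^k$ is bounded, (13) implies $(1+c)R_k^2\le R_{k-1}^2+K\eta$. Hence $R_k^2\le K(1+c)^{-k}+K\eta$. Let $k_0\ge1$ be the first index with $(1+c)^{-k_0}\le\eta$. Then
$$\sum_{k\le k_0}R_k\le K,\qquad V_k\le K\eta\quad(k\ge k_0).\tag{14}$$
Summing (13) over a window after $k_0$ gives $T\sum R_k^2\le K(T\eta+\epsilon^2)\le K\epsilon^2$. By the Cauchy–Schwarz inequality and (14), every window satisfies
$$T\sum_{k\in W}R_k\le K\epsilon .\tag{15}$$

**Step 2: safety.** Fix a pair. Put $b_k=g_{ji}^{k\top}v_j^k$ and $b_{-1}=g_{ji}^{0\top}v_j^{-1}$. On $[kT,(k+1)T)$,
$$\dot\psi_{ij}+\gamma_1\psi_{ij}=C_{ij}(x(t);v_i^k,v_j^k)\ge\Delta-R_k+(b_k-b_{k-1})-KT .$$
The term $b_k-b_{k-1}$ need not be small. It telescopes, however, so as a step function of time its primitive is bounded by $KT$. Integrating by parts, its convolution with $e^{-\gamma_1t}$ is also bounded by $KT$. By (15), the convolution of $R_k$ is at most $K\epsilon$. Using Assumption 1(c),
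$$\psi_{ij}(t)\ge e^{-\gamma_1t}\psi_{ij}(0)+(1-e^{-\gamma_1t})\frac\Delta{\gamma_1}-K\epsilon\ge\frac\Delta{\gamma_1}-K\epsilon .$$
Each local barrier satisfies $\dot\psi+\gamma_1\psi\ge\Delta-KT$.

These constants are uniform in $\Delta\le\sigma/2$. Choose $K_0$ so that both lower bounds are nonnegative, and then require $\epsilon_0\le\sigma/(2K_0)$. Every $\psi$, and therefore every $\rho$, stays nonnegative.

The estimates up to time $(k+1)T$ need only the safety of $x^0,\dots,x^k$. Induction on $k$ thus justifies the compact set and proves (i).

From now on $\mu T\le c_0\le1$. Then $T$, $\epsilon$, $\eta$ and $\Delta$ are at most $K/\mu$, and $k_0\le K\mu$.

**Step 3: release.** Let $k_1<k\le k_2$. There is a constant $c_1>0$ such that, for small $T$, $\|w^{k-1}\|\le c_1$ implies
$$C_{ij}(x^k;v_i^{{\rm nom},k},v_j^{k-1})\ge\sigma-K(c_1+T)\ge\Delta .$$
The nominal input then has zero cost in (9), so $w^k=0$. By induction this persists until $k_2$. It remains to bound how long $\|w^k\|>c_1$ can last for $k>\max(k_0,k_1)$.

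At such a sample, (10) with $y=v^{{\rm nom},k}$ gives $\|w^k\|^2/\mu\le KR_k\|w^k\|$, so $R_k\ge c/\mu$. Next apply (12) with $y=v^{{\rm nom},k}$, $y'=v^{{\rm nom},k-1}$ and $m=\sigma/2$. Its numerator is $-\|w^k\|^2-\|w^{k-1}\|^2\le0$, so $R_k\le KD_k$.

The last term of (11) is therefore at most $K\mu TD_k^2$, which is at most $D_k^2/2$ for small $c_0$. Hence
$$V_{k-1}-V_k\ge\tfrac12D_k^2\ge c/\mu^2 .$$
By (14), $0\le V_k\le K/\mu$, so this can happen at no more than $K\mu$ consecutive samples. This proves (ii).

**Step 4: optimality.** Let $k>k_0$, write $v^{\rm c}=v^{{\rm c},k}$, and put
$$E_k^2=\|v^k-v^{\rm c}\|^2+\|v^{k-1}-v^{\rm c}\|^2,\qquad \hat v=\tfrac12(v^k+v^{k-1}).$$
Because (2) is affine and symmetric,
$$C_{ij}(x^k;\hat v_i,\hat v_j)=\tfrac12\bigl[C_{ij}(x^k;v_i^k,v_j^{k-1})+C_{ji}(x^k;v_j^k,v_i^{k-1})\bigr]\ge-R_k .$$
The local constraints of $\hat v$ are at least $-KT$. By mixing, $\hat v$ lies within $K(R_k+T)$ of the convex set of inputs with margin zero. Since $v^{\rm c}$ is the projection of $v^{{\rm nom},k}$ onto that set,
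$$(v^{\rm c}-v^{{\rm nom},k})^\top(v^{\rm c}-\hat v)\le K(R_k+T).$$

Mixing also gives $y$ with margin $\Delta$ within $K\Delta$ of $v^{\rm c}$, and $y'\in\mathcal L^{k-1}$ within $KT$ of $y$. For these inputs, the numerator in (12) is at most
$$-E_k^2+2(v^{\rm c}-v^{{\rm nom},k})^\top(v^{\rm c}-\hat v)+K/\mu\le-E_k^2+K(R_k+1/\mu).$$
Thus (12) with $m=0$ gives $E_k^2\le K(R_k+1/\mu)+K\mu D_k(E_k+1/\mu)$. By Young's inequality,
$$E_k^2\le K\bigl(R_k+1/\mu+\mu^2D_k^2\bigr).$$

On a window after $k_0$, (11), (14) and (15) give $\sum D_k^2\le K/\mu$. Therefore $T\sum E_k^2\le K(1/\mu+\mu T)$. The samples up to $k_0$ contribute at most $K\mu T$ to the sum in (iii), which completes the proof. ∎

## VI. Numerical Example

Phantoms occur with the limits and barrier gains reported in [1]. In SI units these are $N=3$, $d_{\rm safe}=0.25$, $r_i\in[0.5,1.7]$, $u_i\in[0.05,1.5]$, $|a_i|\le1$, $|\omega_i|\le3$ and $\gamma_0=\gamma_1=0.8$. We take any speed-barrier gain of at least $0.1$. The values below are evaluated from closed-form expressions.

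Place the robots on an equilateral triangle of circumradius $R=0.18$ whose centre is at distance $1.15$ from the target. Give them speed $u=0.06$ and the headings of (8) relative to that centre, with $\chi=15^\circ$. Then $\kappa_i^+\approx2.57$ and $\Gamma^+\approx16.9$. For a common input $(a,\omega)$,
$$\begin{aligned}C_{ij}&=3\bigl[2u^2-2R(a\sin\chi+u\omega\cos\chi)-3.2Ru\sin\chi\bigr]+0.64(3R^2-d_{\rm safe}^2)\\&\approx0.01697-0.27952\,a-0.06259\,\omega .\end{aligned}$$

Let the nominal command be to coast, $v_i^{\rm nom}=(0,0)$. It satisfies the pair constraints strictly, and coasting would never bring two robots within $0.30$ of each other.

Nevertheless, $a=0.1$ and $\omega\approx-0.1754$ make all three pair constraints active, and
$$w_i\approx2.47\,J_i^\top e_{i-1}-0.76\,J_i^\top e_i ,$$
so both multipliers are positive. For both inputs $\|\ddot p_i\|\le0.101$, and $0.97\le r_i\le1.33$. The obstacle and geofence constraints are therefore at least
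$$0.64(r_i^2-0.25)-0.394r_i>0\qquad\text{and}\qquad0.64(2.89-r_i^2)-0.394r_i-0.0072>0 ,$$
respectively. The speed constraints and the box are also inactive.

This is a strict phantom of the full filter. Three robots that could safely coast instead accelerate on converging courses, each to escape the one behind it. By Theorem 3(i), once in this phantom they keep overriding the nominal command for a time that does not shrink with the sampling period.

## VII. Conclusion

Minimal invasiveness does not pass from individual input-sharing filters to the team. For ring constraints in nondegenerate configurations, it holds exactly when a loop gain is at most one, and it holds over a whole speed envelope exactly when the largest deflection is at most $\pi/N$. With saturation, no cost guarantees it. Under Assumption 1, a finite penalty on the shared constraints restores it after a short delay, preserves safety, and recovers the centralized filter as the sampling period vanishes. An exact criterion for graphs with several interacting cycles remains open.
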